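# When Geometric Fabrics Reach a Local Minimum: A Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damped classical mechanical system almost never comes to rest on a strict saddle of its potential. Geometric fabrics let the mass depend on the direction of motion. Their stability theorem asserts convergence to a local minimum, but its proof reaches only first-order conditions. We determine how much damping closes this gap. We consider fabrics with locally Lipschitz equations in momentum form, a mass bounded by $G\preceq M\preceq\kappa G$, and a damper $\beta M+D$ whose coefficients $\beta,D$ are Lipschitz down to zero velocity. Strict saddles at which $D\succeq bG$, $\partial^2\psi\preceq\ell G$ and
$$(b+\beta)(b+\kappa\beta)\ge(\sqrt\kappa-1)^2\ell$$
attract only a null set of states. If $\psi$ is a Morse potential with compact sublevel sets and all its saddles satisfy this inequality, almost every trajectory converges to a local minimum. The result extends to regular, nondegenerate constraints, with inequalities imposed through slack coordinates. The threshold is exact for this class: for any parameters that violate it, we construct a six-dimensional fabric, smooth away from zero velocity, in which a nondegenerate saddle attracts a set of positive measure.

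## I. Introduction

Energy shaping rests on the expectation that a damped mechanical system descends its potential and stops at a minimum. For classical systems, two separate arguments support this. Dissipation brings the system to a critical point, and linearization shows that almost no trajectory selects a saddle.

Van Wyk et al. [1] introduced *geometric fabrics*, which replace the kinetic energy by a Finsler energy and add zero-work bending forces. Their stability theorem [1, Theorem IV.4] states that a fabric with a lower-bounded potential and any bounded positive definite damper converges to a local minimum. Its proof supplies only the dissipation argument and ends at the Karush–Kuhn–Tucker conditions. Since a system at rest on a saddle stays there, the most one can ask for is convergence to a minimum from almost every state. The classical argument does not give this, because a fabric generally has no linearization at rest.

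The obstruction turns out to be real. A direction-dependent mass can hold a system on a saddle, even without bending, constraints or degeneracy. One inequality between damping, mass variation and curvature decides whether this is possible.

Under the assumptions of Section III-A, which cover the dampers $\beta M+D$, this paper: (1) proves that strict saddles satisfying the inequality attract a null set, with a bound on its dimension; (2) deduces almost-everywhere convergence to local minima for Morse potentials with compact sublevel sets, and for nondegenerate constrained problems in slack coordinates; and (3) constructs a six-dimensional counterexample for every choice of parameters that violates the inequality. We also show that the arbitrary dampers and contact models allowed in [1] cannot be retained.

Section III fixes the setting and Section IV states the results. Section V turns the threshold into a rule for choosing gains, and Section VI gives two examples outside our assumptions. The appendices contain the proofs.

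## II. Related Work

Ratliff and Van Wyk [2] reformulate fabrics for more general metrics and forcing terms. Their convergence results also rest on energy arguments and lead to the zero set of the force, which includes saddles.

The closest results concern the heavy ball $\ddot q+\beta\dot q+\partial\psi=0$. For Morse potentials, generic convergence to a local minimum is due to Attouch, Goudou and Redont [3] and to Goudou and Munier [4]. Later work treats discrete time [5] and Hessian-driven damping [6], [7], using stable manifold theorems for differentiable systems. The heavy ball is the case $\kappa=1$ of our theorem, where the threshold is zero.

Our positive result uses the circle criterion [8]. Frequency-domain conditions for Lipschitz invariant manifolds and for dominance appear in the work of Miklavčič [9], Anikushin [10], and Miranda-Villatoro, Forni and Sepulchre [11], and our weighted $L^2$ estimate follows that tradition. A similar difference of square roots governs the contraction of kinetic Langevin dynamics in convex potentials [12]. Here the varying quantity is the mass, the Hessian is indefinite and possibly singular, and equality in the threshold is allowed.

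Failure of the circle criterion does not itself produce an attracting saddle, and most of our effort goes into constructing one. We borrow the idea of exchanging eigendirections with equal growth rates from San Martin and Tonelli [13] and from Bonatti, Díaz and Pujals [14]. One case also uses the KAM theorem [15], [16]. Squared slack variables are a classical device in optimization; see Ding and Wright [17].

## III. Background

### A. Forced fabrics in momentum form

Let $\mathcal Q$ be a smooth $d$-dimensional manifold and write $v=\dot q$. A function is HD$k$ if it is positively homogeneous of degree $k$ in $v$. A Finsler energy $\mathcal L$ has momentum $p=\partial_v\mathcal L$ and mass $M=\partial^2_{vv}\mathcal L$, and $Mv=p$. We assume the following throughout.

- **(A1)** $\mathcal L$ is HD2 and has locally Lipschitz first derivatives. There are a continuous Riemannian metric $G(q)$ and a continuous function $\kappa(q)\ge1$ with $G\preceq M\preceq\kappa G$. This means that $\mathcal L-\frac12v^TGv$ and $\frac\kappa2v^TGv-\mathcal L$ are convex in $v$.
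- **(A2)** The bending term $f(q,v)$ is locally Lipschitz and HD2, and $v^Tf=0$.
- **(A3)** The damper is $B=\beta M+D$. The scalar $\beta(q,v)\ge0$ and the symmetric matrix $D(q,v)\succeq0$ are locally Lipschitz, including at $v=0$, and $\beta G+D\succ0$.
- **(A4)** The potential $\psi$ is $C^2$.

The mass may jump, so switched energy components $k(x)\min(\dot x,0)^2$ of the kind used in [1] are allowed. The forced fabric is
$$\dot q=v,\qquad \dot p=\partial_q\mathcal L-f-\partial\psi-\beta p-Dv.\tag{1}$$
By (A1), $(q,v)\mapsto(q,p)$ is a locally bi-Lipschitz homeomorphism. Hence (1) has a locally Lipschitz flow, and null sets are the same in both coordinate systems. A trajectory *converges to* $q_*$ if $(q,v)\to(q_*,0)$.

### B. The limits of the energy argument

Along (1), the total energy satisfies
$$\frac{d}{dt}(\mathcal L+\psi)=-2\beta\mathcal L-v^TDv\le-v^T(\beta G+D)v.\tag{2}$$
This does not distinguish minima from other critical points. The *index* of a critical point is the number of negative eigenvalues of its Hessian, and a *strict saddle* is a critical point of positive index.

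The map $v\mapsto p$ is HD1, so it is differentiable at $v=0$ only if it is linear. The mass therefore need not settle as the system comes to rest. If the direction of motion keeps turning, the mass keeps oscillating at full amplitude, however slow the motion is.

## IV. A Damping Threshold for Geometric Fabrics

We first bound the set of states that remain near a saddle. We then derive the global and constrained statements and show that the threshold cannot be lowered.

### A. Trapped states near a saddle

**Definition IV.1 (Well-damped critical point).** At a critical point $q_*$, put $\kappa=\kappa(q_*)$ and $\beta=\beta(q_*,0)$. Let $b$ be the smallest eigenvalue of $G^{-1}D$ at $(q_*,0)$, and let $\ell$ be the largest eigenvalue of $G^{-1}\partial^2\psi$ at $q_*$. The point is *well damped* if
$$(b+\beta)(b+\kappa\beta)\ge(\sqrt\kappa-1)^2\,\ell.\tag{3}$$

It suffices to check (3) with a nonnegative lower bound for $b$ and an upper bound for $\ell$. The bending term does not enter.

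**Lemma IV.2.** *Let $q_*$ be a well-damped critical point of index at least $k\ge1$. Then $(q_*,0)$ has an open neighborhood $U$ such that the states whose forward trajectories stay in $U$ lie, in coordinates $(q,p)$, on a Lipschitz graph over a subset of a linear space of dimension at most $2d-k$.*

*Proof.* See Appendix B-A. ∎

### B. Stability analysis

**Theorem IV.3 (Convergence to local minima).** *Assume (A1)–(A4).*

1. *For $k\ge1$, the set of states whose trajectories converge to some well-damped critical point of index at least $k$ has Hausdorff dimension at most $2d-k$. In particular, it is null.*
2. *Suppose also that $\psi$ has compact sublevel sets and isolated critical points, each of which is a local minimum or a well-damped strict saddle. Then every trajectory converges to a critical point. The states whose trajectories converge to a local minimum form an open dense set with null complement.*

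*Proof.* See Appendix B-B. ∎

Part 1 allows singular Hessians and continua of saddles. Part 2 covers every Morse potential with compact sublevel sets whose saddles are well damped.

### C. Constraints

Restriction to a smooth submanifold preserves (A1)–(A4), so the theorem already covers regular equality constraints. Now consider
$$\min\psi(q)\quad\text{subject to}\quad c(q)=0,\quad g(q)\ge0,\tag{4}$$
where $c,g$ are smooth on a Euclidean space. Assume that at each feasible point the gradients of the equalities and the active inequalities are linearly independent.

Take an ambient fabric with $D\succeq bG$ for a constant $b\ge0$, and with $b+\beta>0$ everywhere. Add slack coordinates $\sigma_i$ with energy $\frac12m_s|\dot\sigma|^2$, where $m_s>0$, and extend $D$ by the block $bm_sI$. Restricting to
$$c(q)=0,\qquad g_i(q)=\sigma_i^2$$
defines the *slack fabric*. In the interior, the added energy equals $\sum_i m_s\dot g_i^2/(8g_i)$, an unswitched version of the barrier energy in [1, Section VII-A]. The motion is always feasible and can reach the boundary without impact.

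Call a feasible point *stationary* if
$$\partial\psi=\sum_j\mu_j\partial c_j+\sum_{i\text{ active}}\lambda_i\partial g_i$$
with multipliers of either sign. Let $W$ be the Hessian of $\psi-\sum\mu_jc_j-\sum\lambda_ig_i$, restricted to the tangent space of the equalities and active inequalities. The point is *nondegenerate* if $W$ is nonsingular and every active $\lambda_i$ is nonzero.

**Corollary IV.4.** *Suppose that $\psi$ has compact sublevel sets on the feasible set and that all stationary points are nondegenerate. At each stationary point that is not a local minimum of (4), suppose that (3) holds for some $\ell\ge0$ such that $W\preceq\ell G$ on that tangent space and $2\lambda_i\le\ell m_s$ for all active $i$. Then, from almost every state in the tangent bundle of $\{c=0,\ g>0\}$, the slack fabric converges to a local minimum of (4), possibly on the boundary.*

*Proof.* See Appendix B-C. ∎

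### D. Sharpness

We first treat the inverse mass as an input. A *schedule* is a piecewise continuous family of symmetric $3\times3$ matrices $N(t)$, defined on an interval $[0,T]$ with $T>0$, whose spectra lie in a compact subset of $(1/\kappa,1)$. It drives the linear system
$$\dot z=Nw,\qquad \dot w=-Az-\beta w-bNw,\qquad A=\operatorname{diag}(1,1,-a_*).\tag{5}$$
Its transition matrices lie in the connected group
$$\mathcal G=GL^+(6,\mathbb R)\quad\text{if }b>0,\qquad \mathcal G=\mathbb R_{>0}\cdot Sp(6,\mathbb R)\quad\text{if }b=0.$$

**Lemma IV.5.** *Let $b,\beta\ge0$ with $b+\beta>0$, let $\kappa>1$, and suppose that (3) fails for $\ell=1$. For some $a_*\in(0,1)$, every element of $\mathcal G$ is a positive multiple of the transition matrix of a schedule.*

*Proof.* See Appendix B-D. ∎

Below the threshold, a varying mass can thus remove the instability of a saddle. To obtain an autonomous fabric, we add three coordinates that spiral into the saddle. The direction of their momentum serves as a clock that plays the schedule.

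**Theorem IV.6 (Attracting saddles).** *Let $b,\beta\ge0$ with $b+\beta>0$, let $\kappa>1$ and $\ell>0$, and suppose that (3) fails. On $\mathbb R^6$ there exist*

- *a position-independent Finsler energy, $C^\infty$ for $v\ne0$, with $I\preceq M\preceq\kappa I$, and*
- *a $C^\infty$ Morse potential with compact sublevel sets, with $-\ell I\preceq\partial^2\psi\preceq\ell I$, and with a saddle of index one at the origin,*

*such that the fabric with $f=0$ and $B=\beta M+bI$ converges to that saddle from a set of states of positive measure. If $b>0$, this set has nonempty interior.*

*Proof.* See Appendix B-E. ∎

Thus (3) is the weakest condition on $(b,\beta,\kappa,\ell)$ that guarantees saddle avoidance in every dimension. An individual fabric may of course avoid its saddles without satisfying it.

## V. Designing Dampers

Suppose that near the saddles $m_0I\preceq M\preceq m_1I$, $D\succeq d_0I$ and $\partial^2\psi\preceq LI$, with $m_0,L>0$ and $d_0\ge0$. Taking $G=m_0I$ turns (3) into
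$$(d_0+\beta m_0)(d_0+\beta m_1)\ge(\sqrt{m_1}-\sqrt{m_0})^2L.$$
For the damper $\beta M$ proposed for speed control in [1, Section V-A], this reads
$$\beta\ge\sqrt{L/m_0}-\sqrt{L/m_1}.$$
The damping rate must cover the spread of natural frequencies that the varying mass can produce at stiffness $L$. In particular, $\beta\ge\sqrt{L/m_0}$ suffices for every finite $m_1$. This is half the critical damping of an oscillator with mass $m_0$ and stiffness $L$.

The inequality involves the gain only at rest states on saddles. Elsewhere, $\beta$ remains free for speed regulation, subject to (A3).

## VI. Two Examples Outside the Assumptions

### A. Direction-dependent dampers

Take $q=(x,y)\in\mathbb R\times\mathbb R^2$ and $M=I$, with $\psi=\frac12x^2-y_1^2-\frac14y_2^2$ near the origin. Fix $b>2$ and put
$$K_0=\begin{pmatrix}8&9\\-9/2&-4\end{pmatrix},\qquad e(v)=\chi(v)\big(0,(K_0-bI)v_y\big).$$
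Here $\chi$ is an HD0 cutoff equal to $1$ for $|v_y|\le\delta|v_x|$ and to $0$ for $|v_y|\ge2\delta|v_x|$. Set $B(0)=bI$ and otherwise
$$B(v)=bI+\frac{ev^T+ve^T}{|v|^2}-\frac{(e^Tv)\,vv^T}{|v|^4}.$$
This symmetric matrix is within $O(\delta)$ of $bI$, and $Bv=bv+e$. Inside the narrower cone, the equations are
$$\ddot x+b\dot x+x=0,\qquad \ddot y+K_0\dot y-\operatorname{diag}(2,\tfrac12)\,y=0.$$
The second has characteristic polynomial $(s+1)^4$. The first has solutions $x_0e^{-\mu t}$ with $0<\mu<1$. For small $x_0\ne0$, all solutions starting near this one, with $y$ and $\dot y$ small, therefore stay in the cone and converge to the saddle. Without (A3), an arbitrarily strong and nearly constant damper can fail on an open set.

### B. Plastic contact

Take $M=1$ and $\psi=(q^2-1)^2$ on the line. Without damping, the stable curve of the hilltop $q=0$ crosses $v=0$ transversally at $q=-\sqrt2$. With weak constant damping it still crosses, at some $q_0<-1$. Impose $q\ge q_0$ by a perfectly plastic wall. An open set of states strikes the wall, restarts from $(q_0,0)$, and converges to the hilltop. Hence Corollary IV.4 cannot hold for every dissipative contact model.

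## VII. Conclusion

Within (A1)–(A4), fabrics inherit the classical avoidance of strict saddles when (3) holds, and no weaker condition on the same four parameters suffices. Our counterexamples have six degrees of freedom. We have not determined the threshold in lower dimensions, or which impact laws preserve convergence to minima.

## Appendix A. Auxiliary Results

Put $m=(\kappa+1)/2$ and $\varrho=(\kappa-1)/2$. Let $\Delta=\{\mu\in\mathbb C:|\mu-m|\le\varrho\}$, the disc with diameter $[1,\kappa]$. Both sides of the threshold come from the scalar equation
$$\mu s(s+\beta)+b's+a=0,\qquad a,b'\in\mathbb R.\tag{6}$$
If $s=i\Omega\ne0$ is a purely imaginary root, then $\mu=(a+i\Omega b')/(\Omega^2-i\beta\Omega)$. Expanding $|\mu-m|^2-\varrho^2=|\mu|^2-(1+\kappa)\operatorname{Re}\mu+\kappa$ gives
$$\Omega^2(\Omega^2+\beta^2)\big(|\mu-m|^2-\varrho^2\big)=(a-\sqrt\kappa\,\Omega^2)^2+\Omega^2\big[(b'+\beta)(b'+\kappa\beta)-(\sqrt\kappa-1)^2a\big].\tag{7}$$

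**Lemma A.1.** *Let $A\preceq\ell I$ and $D\succeq bI$ be real symmetric matrices. Suppose that $b,\beta\ge0$, $b+\beta>0$ and (3) holds. Put*
$$Z(s)=-\frac{A+sD}{s(s+\beta)}.$$
*For all sufficiently small $\lambda>0$,*
$$\inf_{\operatorname{Re}s=\lambda}\sigma_{\min}\big(Z(s)-mI\big)>\varrho.$$

*Proof.* We first claim that (6) has no root with $\operatorname{Re}s>0$ when $0<a\le\ell$, $b'\ge b$ and $\mu\in\Delta$. For $\mu=m$ the coefficients are positive, so both roots lie in the open left half-plane. This settles $\kappa=1$. For $\kappa>1$ and $\mu$ in the interior of $\Delta$, zero is not a root, and (7) excludes the rest of the imaginary axis. The claim follows because the roots depend continuously on $\mu\in\Delta$.

Since $Z(s)\to0$ at infinity and $m>\varrho$, it suffices to prove the strict inequality at each point of the line. Suppose it fails for arbitrarily small $\lambda$. Then there are $s_j$ with $0<\operatorname{Re}s_j\to0$ and complex unit vectors $u_j$ with
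$$|(Z(s_j)-mI)u_j|\le\varrho.$$
In particular, $1\le|Z(s_j)u_j|\le\kappa$, so the $s_j$ are bounded. The numbers
$$\mu_j=u_j^*Z(s_j)u_j\in\Delta,\qquad a_j=u_j^*Au_j,\qquad b_j=u_j^*Du_j$$
satisfy (6) at $s_j$, and the claim forces $a_j\le0$. Pass to a subsequence along which $(s_j,\mu_j,a_j,b_j)\to(i\Omega,\mu,a,b')$.

If $\Omega\ne0$, the right side of (7) is positive because $a\le0$. This contradicts $\mu\in\Delta$.

If $\Omega=0$, then
$$Au_j=-s_j\big(Du_j+(s_j+\beta)Z(s_j)u_j\big)=O(|s_j|).$$
With $A^\dagger$ the pseudoinverse, $|a_j|\le\|A^\dagger\|\,|Au_j|^2=O(|s_j|^2)$. Dividing (6) by $s_j$ and passing to the limit gives $\mu\beta+b'=0$. This is impossible, since its real part is at least $\beta+b>0$. ∎

We call angles $\varphi_1,\dots,\varphi_n$ *nonresonant* if $\sum k_j\varphi_j\notin2\pi\mathbb Z$ for all integer vectors with $0<\sum|k_j|\le4$. We use the following classical result.

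**Theorem A.2 (Birkhoff normal form and KAM [15], [16]).** *Let a $C^\infty$ symplectic map have a fixed point with multipliers $e^{\pm i\varphi_j}$ and nonresonant angles. In suitable symplectic coordinates, with actions $I_j=(x_j^2+y_j^2)/2$ and suitable signs of the $\varphi_j$, its 3-jet is that of the time-one map of $\varphi^TI+\frac12I^T\mathcal TI$. If the twist matrix $\mathcal T$ is nonsingular, every neighborhood of the fixed point contains a union of invariant tori of positive measure.*

## Appendix B. Proofs

### A. Lemma IV.2 on trapped states

*Proof.* Choose coordinates with $q_*=0$ and $G(0)=I$. Write $A=\partial^2\psi(0)$, and let $\beta,D,\kappa$ denote their values at rest. Take two trajectories that stay in a small bounded neighborhood $U$. Let $z,w,u$ be the differences of their positions, momenta and velocities, and put $x=(z,w)$. Then $|u|\le C|x|$.

Given $\varepsilon>0$, we can shrink $U$ so that
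$$\dot z=u,\qquad \dot w=-Az-\beta w-Du+r,\qquad w=mu+e,\tag{8}$$
where
$$|r|\le\varepsilon|x|,\qquad |e|\le\varrho|u|+\varepsilon|x|.\tag{9}$$
For the first bound, $\partial_q\mathcal L$ and $f$ are locally Lipschitz and HD2, so their Lipschitz constants on $|v|\le\delta$ are $O(\delta)$. The remainders from linearizing $\partial\psi$ and freezing $\beta,D$ also have small Lipschitz constants. For the second bound, (A1) shows that $v\mapsto\partial_v\mathcal L(q,v)-mv$ has Lipschitz constant at most $\varrho+o(1)$ as $q\to0$. By homogeneity, its Lipschitz constant in $q$ is $O(\delta)$.

Eliminating $u$ from (8) gives $\dot x=\mathcal Ax+h$, where $h$ is a fixed linear function of $(e,r)$ and
$$\mathcal A=\begin{pmatrix}0&I/m\\-A&-\beta I-D/m\end{pmatrix}.$$
The eigenvalues of $\mathcal A$ are the points at which
$$\Pi(s)=ms(s+\beta)I+sD+A=s(s+\beta)\big(mI-Z(s)\big)$$
is singular. Fix $\lambda>0$ as in Lemma A.1, small enough that $\Pi(\lambda)$ has at least $k$ negative eigenvalues. Then $\mathcal A$ has no eigenvalue on the line $\operatorname{Re}s=\lambda$. Let $P_-$ and $P_+$ be its spectral projections to the left and right of that line.

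For large real $s$, $\Pi(s)$ is positive definite. Hence at least $k$ of its ordered eigenvalues vanish somewhere on $(\lambda,\infty)$. A null vector $z$ of $\Pi(s)$ gives the eigenvector $(z,msz)$ of $\mathcal A$, so $\operatorname{rank}P_+\ge k$.

Use the norm $\|x\|^2=\int e^{-2\lambda t}|x(t)|^2dt$. All our signals are bounded on $[0,\infty)$ and so have finite norm. Extend $e$ and $r$ by zero to $t<0$, and let $y$ be the unique solution of $\dot y=\mathcal Ay+h$ with finite norm on the whole line. Variation of constants gives
$$x(t)=e^{t\mathcal A}P_-x(0)+y(t)\quad(t\ge0),\qquad P_+x(0)=-\int_0^\infty e^{-t\mathcal A}P_+h(t)\,dt.\tag{10}$$

In (8), the transfer function from $e$ to $u$ is $(Z(s)-mI)^{-1}$. By Lemma A.1, its supremum norm $\gamma$ on the line satisfies $\varrho\gamma<1$. Put $\sigma=|P_-x(0)|$. Plancherel's theorem and (10) yield
$$\|u\|\le\gamma\|e\|+C(\|r\|+\sigma),\qquad \|x\|\le C(\|e\|+\|r\|+\sigma),$$
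with constants independent of $\varepsilon$. The first inequality and (9) give
$$\|e\|+\|r\|\le C(\varepsilon\|x\|+\sigma).$$
For small $\varepsilon$, the second then gives $\|x\|\le C\sigma$, and hence $\|h\|\le C\sigma$. Applying Cauchy–Schwarz in (10), we obtain
$$|P_+x(0)|\le C|P_-x(0)|.$$
This holds for the difference of any two trapped states. They therefore form a Lipschitz graph over a subset of the range of $P_-$. ∎

### B. Theorem IV.3 on convergence to local minima

*Proof.* For part 1, cover the rest states at the critical points in question by countably many of the neighborhoods from Lemma IV.2. A trajectory converging to any of these states stays in one such neighborhood from some integer time $j$ on. Its initial state then lies in the image of the corresponding graph under the time $-j$ flow, which is locally Lipschitz on its domain. A countable union of such images has dimension at most $2d-k$.

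For part 2, the sublevel sets of $\mathcal L+\psi$ are compact. By (2), solutions exist for all positive times. LaSalle's principle shows that each limit set is invariant and contained in $\{v=0\}$, so it consists of rest states at critical points. It is connected, and hence a single state.

A local minimum that is an isolated critical point is strict. Its rest state therefore has a forward-invariant neighborhood containing no other equilibrium, namely a component of a sufficiently low open sublevel set of the energy. So its basin is open. By part 1, the union of these basins has null complement, and in particular it is dense. ∎

### C. Corollary IV.4 on constraints

*Proof.* Consider a vanishing linear combination of the gradients of $c_j$ and $g_i-\sigma_i^2$. Its $\sigma$-components force the coefficients of the inactive constraints to vanish. The remaining coefficients vanish by the independence assumption. So the lifted constraints define a smooth manifold. On it, (A1)–(A4) hold with the restriction of $\widetilde G=\operatorname{diag}(G,m_sI)$, the same $\kappa$, and $\widetilde D\succeq b\widetilde G$. The potential has compact sublevel sets there.

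The Lagrange conditions include $\lambda_i\sigma_i=0$, so the critical points are exactly the lifts of stationary points. At such a point, a tangent vector has $\delta q$ tangent to the equalities and active inequalities. Its components $\delta\sigma_i$ are free for active $i$ and determined by $\delta q$ otherwise. The Hessian is
$$\delta q^TW\delta q+2\sum_{i\text{ active}}\lambda_i\,\delta\sigma_i^2.$$
This form is nonsingular, and at non-minimizing points it is at most $\ell\widetilde G$.

Through each lifted point passes a continuous section $\sigma_i=\pm\sqrt{g_i(q)}$. Hence local minima of the lifted problem correspond exactly to local minima of (4). Finally, the projection is a local diffeomorphism over $\{c=0,\ g>0\}$. Part 2 of Theorem IV.3 now gives the result. ∎

### D. Lemma IV.5 on mass schedules

*Proof.* Let $S\subset\mathcal G$ be the semigroup of positive multiples of transition matrices, and let $S^\circ$ be its interior in $\mathcal G$. Then $SS^\circ\subset S^\circ$ and $S^\circ S\subset S^\circ$. Since $\mathcal G$ is connected, it suffices to show that $I\in S^\circ$.

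Order the coordinates as $(z_1,w_1,z_2,w_2,z_3,w_3)$. A single mode with stiffness $a$ and constant inverse mass $n$ has generator and characteristic equation
$$X(n)=\begin{pmatrix}0&n\\-a&-\beta-bn\end{pmatrix},\qquad s(s+\beta)+n(a+bs)=0.\tag{11}$$

**Step 1: Oscillating, growing and decaying solutions.** The open set
$$\mathcal J=\{n\in(1/\kappa,1):(\beta+bn)^2<4n\}$$
is nonempty. To see this, put $B_1=b+\beta$, $B_2=b+\kappa\beta$ and $\mu_0=(B_2+\kappa B_1)/(B_1+B_2)\in(1,\kappa)$. Then
$$\frac{(b+\beta\mu_0)^2}{4\mu_0}=\frac{B_1^2B_2^2}{(B_1+B_2)(B_2+\kappa B_1)}\le\frac{B_1B_2}{1+\kappa}<1,$$
so $1/\mu_0\in\mathcal J$. As $4b\beta n\le(\beta+bn)^2$, it also follows that $b\beta<1$. For $n\in\mathcal J$, a mode of stiffness one has eigenvalues $-(\beta+bn)/2\pm i\omega(n)$, where $\omega(n)^2=n-(\beta+bn)^2/4$.

Next take $a=1$, $b'=b$ and $\Omega^2=\kappa^{-1/2}$. The right side of (7) is negative, so the corresponding $\mu$ lies in the interior of $\Delta$. This persists when the root is moved to $s_1=\rho+i\Omega$ with small $\rho>0$. Then $\hat n=1/\mu$ lies in the open disc with diameter $(1/\kappa,1)$. The characteristic equation in (11), with $a=1$ and $n=\hat n$, has roots $s_1$ and $s_2=-\beta-b\hat n-s_1$.

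Put $n_3=\operatorname{Re}\hat n$. With inverse mass $n_3$, the third mode has real eigenvalues $s_+>0$ and $s_-=-\beta-bn_3-s_+$. Choose $a_*\in(0,1)$ so small that $s_+<\rho$. Then
$$\operatorname{Re}s_2<s_-<s_+<\operatorname{Re}s_1.\tag{12}$$
From now on, use a symplectic eigenbasis in the third mode. Its flow at inverse mass $n_3$ is then $F_t=\operatorname{diag}(e^{s_+t},e^{s_-t})$.

Both $s_1$ and $s_2$ are realized by real schedules. Identify the first two coordinates of $w$, and of $z$, with $\mathbb C$. Put $n_c=(1+1/\kappa)/2$, and for $s\in\{s_1,s_2\}$ define
$$N(t)w=n_cw+(\hat n-n_c)e^{2it\operatorname{Im}s}\,\bar w.\tag{13}$$
This real-linear map is symmetric, with eigenvalues $n_c\pm|\hat n-n_c|\in(1/\kappa,1)$. It admits the solution $w=e^{st}$, $z=\hat nw/s$. We complete it with the entry $n_3$ in the third mode.

**Step 2: An interior element.** Choose $n',n''\in\mathcal J$ with distinct, rationally related frequencies. This is possible for any $n'$, since $\omega^2$ is a nonconstant polynomial. If $b>0$, require also that
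$$-\tfrac12(\beta+bn')\notin\{s_+,\ s_-,\ \tfrac12(s_++s_-)\}.\tag{14}$$
Let $\tau$ be a common period of the two oscillations. Apply $\operatorname{diag}(n',n'',n_3)$ for time $\tau$, then $\operatorname{diag}(n'',n',n_3)$ for time $\tau$. The transition matrix is
$$h_0=\operatorname{diag}(c_0I_4,F_{2\tau}),\qquad c_0>0.$$

We show that $h_0\in S^\circ$. A symmetric variation $\delta N$ changes the generator by the matrix with $2\times2$ blocks $\delta N_{ij}K$, where $K=(1,-b)^T(0,1)$. Transport the resulting first variations of the transition matrix to time $\tau$, and let $\mathcal I$ be their span. For each of the two constant generators $X$ of our schedule, $\mathcal I$ contains the smallest $\operatorname{ad}X$-invariant space containing these block matrices. After complexification, it thus contains each of their $\operatorname{ad}X$-eigencomponents.

For an eigenvalue $s$ of (11), right and left eigenvectors are $(n,s)^T$ and $(-a,s)$. Here $s\ne0$. Also $a+bs\ne0$, since otherwise $s=-\beta$ and $a=b\beta$, which is false for both $a=1$ and $a=-a_*$. Hence all four entries of $K$, written between the eigenbases of any two modes, are nonzero.

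Each diagonal variation therefore has three nonzero eigencomponents. Each off-diagonal variation has at least four, because the four differences between the eigenvalues of the two modes are distinct. Here we use the first time interval for the pairs $(1,2)$ and $(1,3)$, and the second for $(2,3)$. If $b=0$, this gives $9+12=21$ dimensions, so $\mathcal I=\mathfrak{sp}(6,\mathbb R)$.

If $b>0$, three further observations are needed.

- For each pair of modes, the four differences and their negatives are eight distinct numbers. This follows from $n'\ne n''$ for the pair $(1,2)$ and from (14) for the others. So $\mathcal I$ contains all off-diagonal blocks.
- In each of the first two diagonal blocks, $\mathcal I$ contains the two three-dimensional spaces generated from $K$ by $\operatorname{ad}X(n')$ and by $\operatorname{ad}X(n'')$. Suppose they coincide. Since $X(n')-X(n'')=(n'-n'')K$, this space is invariant under both $\operatorname{ad}X(n')$ and $\operatorname{ad}K$, and so is a Lie algebra. Its complexification contains both off-diagonal matrix units of an eigenbasis, hence $\mathfrak{sl}_2$. It also contains $K$, whose trace is $-b\ne0$. This contradicts dimension three, so the two spaces span the block.
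- In the third block, $\mathcal I$ contains both off-diagonal units and the diagonal part of $K$, which is $\operatorname{diag}(ds_+/dn,ds_-/dn)$. This matrix is not scalar, because $s_+-s_-=((\beta+bn)^2+4a_*n)^{1/2}$ has positive derivative.

In both cases, $\mathcal I+\mathbb RI$ is the Lie algebra of $\mathcal G$. The submersion theorem, applied to finitely many variations and the scalar factor, gives $h_0\in S^\circ$.

**Step 3: Two properties of $S^\circ$.** Let $h\in S^\circ$, and let $\Gamma\subset\mathcal G$ be a compact connected group commuting with $h$. Then
$$h^j\Gamma\subset S^\circ\quad\text{for all large }j.\tag{15}$$
Indeed, $hV\subset S^\circ$ for some neighborhood $V$ of the identity in $\Gamma$, and $V^j=\Gamma$ for large $j$. In particular, (15) holds for $h_0$ and the group $\Gamma_0$ acting on the first four coordinates, where $\Gamma_0=SO(4)$ if $b>0$ and $\Gamma_0=SO(4)\cap Sp(4,\mathbb R)$ if $b=0$.

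Second, let $\mathcal C$ be the set of real diagonal matrices $Y$ with $e^{tY}\in S^\circ$ for some $t>0$. A nonempty open additive subsemigroup of $(0,\infty)$ contains a half-line, so for $Y\in\mathcal C$ we have $e^{tY}\in S^\circ$ for all large $t$. Since diagonal matrices commute, $\mathcal C$ is convex.

**Step 4: Exchanging axes.** Run (13) with $s=s_1$ for time $t$. The transition matrix is $\operatorname{diag}(g_t,F_t)$, where $\|g_t\|\ge e^{t\operatorname{Re}s_1}$. Take a singular value decomposition $g_t=R_1\Sigma R_2$ with $R_1,R_2\in\Gamma_0$, using the symplectic version if $b=0$, and put the largest singular value first. Multiplying by $h_0^jR_1^{-1}$ on the left and by $R_2^{-1}h_0^j$ on the right gives
$$h_0^{2j}\operatorname{diag}(\Sigma,F_t)\in S^\circ,$$
where $j$ comes from (15) and does not depend on $t$. By (12), for large $t$ its logarithm $Y\in\mathcal C$ has diagonal entries $Y_1>Y_5>Y_6$.

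Repeat this with $s_2$, putting the smallest singular value first. We obtain $Y'\in\mathcal C$ with $Y'_1<Y'_6<Y'_5$. By convexity, $\mathcal C$ contains a matrix whose entries 1 and 5 agree, and one whose entries 1 and 6 agree.

Call a matrix *monomial* if it permutes the six coordinate axes. The permutations induced by monomial elements of $S^\circ$ form a nonempty subsemigroup of a finite group, and hence a group $\mathcal W$.

If $b>0$, apply (15) to the rotations in the planes $(1,5)$ and $(1,6)$, which commute with the respective diagonal elements just found. This puts $(15)$ and $(16)$ in $\mathcal W$. The group $\Gamma_0$ supplies all permutations of the first four axes, so $\mathcal W$ is the full symmetric group.

If $b=0$, every element of $\mathcal C$ satisfies $Y_1+Y_2=Y_5+Y_6$. When $Y_1=Y_5$, it thus commutes with simultaneous rotations of the planes $(1,5)$ and $(2,6)$, which are symplectic. Hence $(15)(26)\in\mathcal W$. The group $\Gamma_0$ supplies $(12)$ and $(13)(24)$.

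In either case, $\mathcal W$ contains the cycle $(1\,3\,5\,2\,4\,6)$. The sixth power of a monomial matrix inducing this cycle is scalar, so its twelfth power is a positive scalar. Therefore $I\in S^\circ$. ∎

### E. Theorem IV.6 on attracting saddles

*Proof.* Rescale time so that $\ell=1$. Take $A$ from Lemma IV.5 and $\mathcal J$ from its proof.

**Step 1: An energy that plays a schedule.** Let $n_0\in\mathcal J$ and $\gamma_0=\beta+bn_0$. Let $N(t)$ be a smooth $T$-periodic schedule, to be chosen below, and put $\Omega=2\pi/T$. Define
$$A_c=\frac1{n_0}\Big(\frac{\gamma_0^2}{4}I+\Omega^2\operatorname{diag}(1,1,4)\Big),\qquad \hat A=\operatorname{diag}(A_c,A).$$
Since $n_0\in\mathcal J$, we have $0\prec A_c\preceq I$ once $T$ is large. For now, use the potential $\frac12q^T\hat Aq$, which has index one.

Write $q=(y,z)$ and $p=(\eta,w)$ in $\mathbb R^3\times\mathbb R^3$, with $(\eta_1,\eta_2)=r(\cos\theta,\sin\theta)$. We specify the energy through its Legendre transform
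$$H(p)=\frac{n_0}2|p|^2+\frac12\,\chi_1\Big(\frac{\eta_3}r\Big)\chi_2\Big(\log\frac{|w|}r\Big)\,w^T\big(N(\theta/\Omega)-n_0I\big)w.\tag{16}$$
Both cutoffs are smooth with values in $[0,1]$. The first equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The second equals $1$ near $-\infty$, vanishes on $[\log\delta,\infty)$, and satisfies $|\chi_2'|,|\chi_2''|\le\delta$.

The correction term, extended by zero, vanishes near every nonzero point with $r=0$. So $H$ is homogeneous of degree two and smooth away from the origin, and
$$\partial^2H=n_0I+\chi_1\chi_2\operatorname{diag}(0,N-n_0I)+O(\delta).$$
For small $\delta$, the spectrum of this matrix stays in a compact subset of $(1/\kappa,1)$. Hence the Legendre transform $\mathcal L$ of $H$ is a Finsler energy with the required properties. The equations of motion are
$$\dot q=\partial H(p),\qquad \dot p=-\hat Aq-\beta p-b\,\partial H(p).$$
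They are positively homogeneous of degree one, so $e^{\gamma_0t/2}(q,p)$ also solves an autonomous homogeneous system. We call it the *rescaled system*. Each of its forward-bounded solutions gives a trajectory converging to the saddle.

The *clock subspace* $z=w=0$ is invariant. On it, the rescaled system consists of harmonic oscillators with frequencies $\Omega,\Omega,2\Omega$, so every solution is $T$-periodic. Our reference solution has momentum
$$\eta=c(t)=(\cos\Omega t,\ \sin\Omega t,\ \alpha\cos2\Omega t),\qquad |\alpha|<1.$$
Both cutoffs equal $1$ near this solution. Its variational equation splits into a clock block and a $(z,w)$ block. The latter has monodromy $e^{\gamma_0T/2}\Phi$, where $\Phi$ is the transition matrix of (5) over one period.

**Step 2: The case $b>0$.** Choose $n_0<n_1$ in $\mathcal J$. Running the constant schedule $n_1I$ for time $2\pi/\omega(n_1)$ gives a matrix $h$ with a real eigenbasis. By Lemma IV.5, some schedule has a transition matrix $C$ that permutes the six corresponding lines cyclically.

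Run the constant schedule $j$ times and then this one. The resulting matrix $\Phi=Ch^j$ has a scalar sixth power. By Liouville's formula, all its eigenvalues have modulus
$$(\det\Phi)^{1/6}=\exp\big(-\tfrac12(\beta+bn_1)T+O(1)\big)\qquad(j\to\infty).$$
For large $j$, the period $T$ is as large as Step 1 requires, and $e^{\gamma_0T/2}\Phi$ has spectral radius less than one. Extend the schedule periodically and mollify it. This keeps its values admissible and changes $\Phi$ arbitrarily little.

Near the reference state, let $\xi$ be the deviation within the clock subspace and let $x=(z,w)$. The time-$T$ map of the rescaled system is smooth and fixes all points with $x=0$. It therefore has the form
$$(\xi,x)\mapsto\Big(\xi+O(|x|),\ \ e^{\gamma_0T/2}\Phi x+O\big((|\xi|+|x|)|x|\big)\Big).$$
In an adapted norm, $|x|$ decreases geometrically as long as the orbit stays in a small neighborhood. During that time, the total change in $\xi$ is $O(|x(0)|)$. By induction, orbits starting in a smaller neighborhood never leave. This gives an open set of uniformly bounded rescaled solutions.

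**Step 3: The case $b=0$, linear part.** Now $\gamma_0=\beta$, and the rescaled momentum $P=e^{\beta t/2}p$ satisfies
$$\hat A^{-1}\ddot P=-\partial U(P),\qquad U(P)=H(P)-\frac{\beta^2}8P^T\hat A^{-1}P.$$
The pair $(P,\dot P)$ is a linear coordinate system for the rescaled state. This system is Hamiltonian, with energy $E=\frac12\dot P^T\hat A^{-1}\dot P+U(P)$. On the clock subspace $E$ is positive definite, so $E>0$ on the reference orbit.

Fix $n_0\in\mathcal J$. By Lemma IV.5, choose a schedule for which $e^{\beta T/2}\Phi$ has multipliers $e^{\pm i\varphi_j}$, $j=3,4,5$, with nonresonant angles. Prefixing schedules whose transition matrices are positive scalars makes $T$ as large as needed. The condition on the multipliers is open in the symplectic group, so we may again take $N$ smooth and periodic.

The clock block still has identity monodromy, and we now perturb it. Put
$$\zeta_0=\eta_3-\alpha r\cos2\theta,\qquad \zeta=(\zeta_0,w).$$
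The cone over the reference curve is $\{\zeta=0,\ r>0\}$. Let $\chi$ be a smooth cutoff, homogeneous of degree zero, equal to $1$ near this cone and supported in $r\ge|p|/2$. Add $\frac12\varepsilon\chi\zeta_0^2$ to $H$. For small $\varepsilon$, the Hessian bounds persist. Positive multiples and time shifts of $c$ remain solutions, so $c$ and $\dot c$ remain periodic solutions of the variational equation. Their symplectic product is $\pm2E\ne0$.

The $(z,w)$ block is unchanged. The clock monodromy becomes $I+\varepsilon X_\alpha+O(\varepsilon^2)$, where $X_\alpha$ is the Hamiltonian matrix of the quadratic form
$$R_\alpha(\xi)=\frac12\int_0^T\big(d\zeta_0(c(t))\,\xi(t)\big)^2dt$$
on the six-dimensional space of unperturbed clock solutions. The solutions in the third coordinate give $d\zeta_0\,\xi=\cos2\Omega t$ and $\sin2\Omega t$. The planar solutions $\xi_1+i\xi_2=e^{-i\Omega t}$ and $ie^{-i\Omega t}$ give
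$$\tfrac\alpha2(\cos4\Omega t-3)\qquad\text{and}\qquad\tfrac\alpha2\sin4\Omega t.$$
For $\alpha\ne0$, these four functions are independent. Thus $R_\alpha$ has kernel $\operatorname{span}(c,\dot c)$ and is positive definite on the symplectic complement of that plane. On this complement, $X_\alpha$ has eigenvalues $\pm i\vartheta_1,\pm i\vartheta_2$ with $\vartheta_1\ge\vartheta_2>0$.

The form $R_0$ involves only the third oscillator and is positive definite on it. So as $\alpha\to0$, $\vartheta_1$ has a positive limit while $\vartheta_2\to0$. Fix $\alpha\ne0$ with $\vartheta_2<\vartheta_1/4$.

The perturbed monodromy preserves the complement. There it has four simple eigenvalues $1\pm i\varepsilon\vartheta_j+O(\varepsilon^2)$. The symplectic symmetry $\mu\mapsto1/\bar\mu$ moves each by $O(\varepsilon^2)$, while their separation has order $\varepsilon$. Hence they lie on the unit circle, with angles $\varphi_j=\varepsilon\vartheta_j+O(\varepsilon^2)$ for $j=1,2$.

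For small $\varepsilon>0$, the five angles are nonresonant. Relations involving $\varphi_3,\varphi_4,\varphi_5$ are excluded by continuity, and the others by $0<\vartheta_2<\vartheta_1/4$. Fix such an $\varepsilon$. The return map to $\theta=0$ within the energy level is a smooth symplectic map in dimension ten. Its derivative at the reference orbit is the monodromy on the symplectic complement of $\operatorname{span}(c,\dot c)$ in the full state space, so it has exactly these multipliers.

**Step 4: The case $b=0$, twist.** In linear action-angle coordinates $(I_j,\phi_j)$, the variational solutions in that complement are
$$\xi(t)=\sum_{j=1}^5\sqrt{2I_j}\,\operatorname{Re}\big(e^{i\phi_j}\xi^{(j)}(t)\big),$$
where the $\xi^{(j)}$ are complex Floquet solutions.

Each $d\zeta\,\xi^{(j)}(t)$ vanishes only at isolated times. For $j\ge3$, its $w$-component is a nonzero solution of a second-order linear system. For $j\le2$, its $\zeta_0$-component is real analytic in $t$. If that component vanished identically, $\xi^{(j)}$ would solve the unperturbed equation and be $T$-periodic, contrary to $\varphi_j\notin2\pi\mathbb Z$. We can therefore choose $t_0\in(0,T)$ and a real linear form $l$ on $\mathbb R^4$ such that
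$$l\big(d\zeta\,\xi^{(j)}(t_0)\big)\ne0\qquad(j=1,\dots,5).$$

Let $\nu(\theta)\ge0$ be a smooth bump of integral one, concentrated near $\Omega t_0$ and vanishing near $\theta=0$. Add to $H$ the term
$$\varepsilon'\chi\,\nu(\theta)\,l(\zeta)^4/r^2,$$
which is homogeneous of degree two. It vanishes to fourth order along the orbit, so the 2-jet of the return map does not change. By variation of constants along the linearized flow, the 3-jet changes by composition with the time-one map of $\varepsilon'Q$, where
$$Q(\xi)=\int_0^T\nu(\Omega t)\,l\big(d\zeta\,\xi(t)\big)^4dt.$$
The normal form in Theorem A.2 consequently changes by $\varepsilon'$ times the average of $Q$ over the angles. This average is
$$\frac38\int_0^T\nu(\Omega t)\Big[2\Big(\sum_jx_j\Big)^2-\sum_jx_j^2\Big]dt,\qquad x_j=2I_j\big|l\big(d\zeta\,\xi^{(j)}(t)\big)\big|^2.$$
The quadratic form in brackets has eigenvalues $9,-1,-1,-1,-1$. At $t_0$, the substitution $I\mapsto x$ is invertible. For a sufficiently narrow bump, the average is therefore $\frac12I^T\mathcal T_1I$ with $\mathcal T_1$ nonsingular.

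The new twist matrix is $\mathcal T_0+\varepsilon'\mathcal T_1$, where $\mathcal T_0$ is the previous one. Its determinant is a nonzero polynomial in $\varepsilon'$. Choose $\varepsilon'$ outside the roots and small enough to retain the Hessian bounds.

Theorem A.2 gives a set of positive measure in the section whose orbits remain near the reference orbit. Flowing it gives positive measure in the energy level. Dilations preserve the system and are transverse to that level, because $E\ne0$. Dilating by factors in $[1,2]$ thus gives a set of positive measure in $\mathbb R^{12}$ whose rescaled solutions are uniformly bounded.

**Step 5: Completing the potential.** In either case, dilate the set of initial states so that all its trajectories satisfy $|z_3(t)|<1$ for $t\ge0$. Replace the term $-\frac12a_*z_3^2$ of the potential by a smooth even function that agrees with it on $[-1,1]$, and whose second derivative increases monotonically in $|z_3|$ from $-a_*$ to $1$. This function is coercive and has exactly three critical points, all nondegenerate.

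The new potential has all the stated properties, and the chosen trajectories are unaffected. The Legendre map is bi-Lipschitz, so openness and positive measure pass from $(q,p)$ to $(q,v)$. ∎
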